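# Temporal Betweenness Centrality Approximation: Sampling Is Conditionally Optimal for Prefix-Foremost Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a conditionally tight lower bound on the time needed to approximate the prefix-foremost temporal betweenness of all nodes of a temporal graph. On a graph of size $m$, the sampling framework MANTRA (Cruciani, 2023) attains absolute error $\varepsilon$ in time $\tilde O(m/\varepsilon^2)$. We show that, under the Strong Exponential Time Hypothesis, no algorithm of any kind is polynomially faster, for any $\varepsilon=m^{-\alpha}$ with $0<\alpha\le 1/2$. In particular, error $m^{-1/2}$ already costs essentially as much as exact computation. The bound holds on directed or undirected graphs of maximum degree three in which each time stamp appears on at most two edges. The number two cannot be lowered: if only $\tau$ edges reach a node simultaneously with another edge, then time $\tilde O(m(1/\varepsilon+\tau))$ suffices. Our argument also shows that Monte Carlo simulation is conditionally optimal for estimating all the marginals of a Bayesian network.

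## 1 Introduction

Betweenness centrality scores a node by the share of optimal paths that cross it. In a temporal graph, edges carry time stamps and paths must respect them, so "optimal" has several meanings. Buß et al. [11] identified three that lead to polynomial-time algorithms: shortest, shortest-foremost and *prefix-foremost* paths. A prefix-foremost path reaches each of its nodes as early as possible. These are the routes along which a flooded message is first delivered.

On sparse graphs the exact algorithms take quadratic time, so large networks are analyzed by sampling. Cruciani's framework MANTRA [14] approximates all prefix-foremost scores within $\varepsilon$ from $\tilde O(1/\varepsilon^2)$ samples, each costing one traversal of the graph. Successive analyses of betweenness sampling have improved the logarithmic factors and adapted to the variance, while keeping the worst-case factor $1/\varepsilon^2$. This factor is unavoidable when a mean is estimated from independent samples. An algorithm that sees the whole graph, however, need not sample, and it may share work among traversals. We therefore ask: *is the running time $m/\varepsilon^2$ inherent to the problem, or only to the method?*

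**Contributions.** We show that it is inherent, and that simultaneous edges are the cause.

1. We prove that no algorithm improves polynomially on $\min\{m/\varepsilon^2,m^2\}$ at any inverse-polynomial accuracy (Theorem 1). The hypothesis we use follows from the Strong Exponential Time Hypothesis (SETH), and also from the Orthogonal Vectors hypothesis. To our knowledge, this is the first time lower bound with the factor $1/\varepsilon^2$ for any notion of betweenness, static or temporal.
2. We show that prefix-foremost betweenness simulates an arbitrary branching program on many inputs at once (Section 4.1).
3. We turn $\varepsilon$-accurate averages into about $1/\varepsilon^2$ exact evaluations of a hard function (Sections 4.2 and 4.3). This step also gives a tight bound for circuits and Bayesian networks (Corollary 1).
4. We give a near-linear algorithm that finds prefix-foremost paths from all sources to one target. Combined with an estimator of Gopalan et al. [17], it shows that the lower bound disappears when simultaneous arrivals are rare (Section 4.4).

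## 2 Related Work

Brandes' algorithm [9] computes static betweenness with one traversal per node. Buß et al. [11] adapted it to temporal graphs, obtaining time $O(n|\mathcal E|\log|\mathcal E|)$ for prefix-foremost paths on $n$ nodes and $|\mathcal E|$ temporal edges. Rymar et al. [21] and Brunelli et al. [10] treated further criteria. Sampling algorithms for static graphs [19,20] were carried over to the temporal setting by Santoro and Sarpe [22], and to prefix-foremost paths by Cruciani [14].

The known lower bounds are of two kinds. Under SETH, quadratic time is needed on sparse graphs for exact or multiplicatively approximate static betweenness [2,8], and for testing temporal connectivity [4]. These reductions detect a single witness, and they do not yield a factor $1/\varepsilon^2$ for absolute error. On the other hand, estimating a mean needs $\Omega(1/\varepsilon^2)$ black-box queries [12], but this says nothing about the time needed on an explicit input.

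Our proof combines ideas from three areas. Dinur and Nissim [15] showed that most of $N$ bits can be recovered from subset sums with error $o(\sqrt N)$. We use the Fourier version of Dwork and Yekhanin [16]; a similar decoding step underlies the query lower bounds of Cornelissen and Jerbi [13]. Random self-reduction of polynomials is due to Beaver and Feigenbaum [7] and Lipton [18], and was applied to Orthogonal Vectors by Ball et al. [5]. Simulating branching programs to obtain fine-grained hardness goes back to Abboud et al. [3].

## 3 Preliminaries

**Temporal Graphs and Prefix-Foremost Paths.** A directed temporal graph $\mathcal G=(V,\mathcal E)$ has edges $(u,w,t)$ with $u\ne w$ and an integer time stamp $t\ge1$. An undirected edge can be crossed in both directions. We write $n=|V|$ and $m=n+|\mathcal E|$, and $T$ for the set of stamps in use. A *temporal walk* is a walk with strictly increasing stamps. It is a *temporal path* if it repeats no node.

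Let $\mathrm{ea}_s(w)$ be the earliest time at which a temporal path from $s$ arrives at $w$, with $\mathrm{ea}_s(s)=0$. An edge $(u,w,t)$ is *$s$-tight* if $\mathrm{ea}_s(u)<t=\mathrm{ea}_s(w)$. A path from $s$ is *prefix-foremost* (pfm) if each of its prefixes arrives as early as possible. Equivalently, all its edges are $s$-tight. The $s$-tight edges form a directed acyclic graph (DAG), which one scan of the time-sorted edges computes.

**Definition 1.** A temporal graph is *thin* if each pair of nodes is joined by at most one edge, each node is incident to at most three edges, and each stamp appears on at most two edges.

**Temporal Betweenness Centrality.** Let $f_v(s,z)$ be the fraction of the pfm paths from $s$ to $z$ that have $v$ as an internal node. It is $0$ if $s=z$ or if there is no such path. Set
$$C_v(\mathcal G)=\sum_{s,z\in V}f_v(s,z),\qquad b_v=\frac{C_v(\mathcal G)}{n(n-1)}.$$
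An *$\varepsilon$-approximation* is a vector $\tilde b$ with $|\tilde b_v-b_v|\le\varepsilon$ for all $v\in V$.

We use Brandes' accumulation [9] in the following form. In a DAG rooted at $s$, let $\sigma(y)$ be the number of paths from $s$ to $y$, and give each node $z$ a weight $\omega(z)\geq 0$. Let $\varphi(y)$ be the sum over $z$ of $\omega(z)$ times the fraction of $s$–$z$ paths that contain $y$, possibly as last node. Then
$$\varphi(y)=\omega(y)+\sum_{y\to y'}\frac{\sigma(y)}{\sigma(y')}\,\varphi(y').\tag{1}$$
So all values of $\varphi$ take a linear number of arithmetic operations. No subtractions occur, hence floating-point numbers of $O(\log(m/\varepsilon))$ bits are precise enough, and we ignore rounding. The notation $\tilde O$ hides polylogarithmic factors.

**Hardness Hypothesis.** In the *Formula-Pair* problem [1] we are given sets $A,B\subseteq\{0,1\}^d$ of size $M$ and a Boolean formula $F(a,b)$ of size at most $d$. We must decide whether $F(a,b)=1$ for some $a\in A$ and $b\in B$.

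**Hypothesis 1.** For no $\gamma>0$ does a bounded-error randomized algorithm solve Formula-Pair in time $M^{2-\gamma}\,\mathrm{poly}(d)$.

Orthogonal Vectors is the special case $F=\bigwedge_j(\neg a_j\vee\neg b_j)$, after padding the vectors. So Hypothesis 1 follows from the randomized Orthogonal Vectors hypothesis, and hence from randomized SETH [24].

**Branching Programs.** A *branching program* $\Pi$ on $L$-bit inputs is a DAG with a start node. Each non-terminal node $v$ has an index $j(v)\in[L]$ and two successors $v^0,v^1$, which may coincide. On input $x$, the computation moves from $v$ to $v^{x[j(v)]}$ until it reaches a terminal. The *profile* of $\Pi$ on inputs $x_1,\dots,x_N$ is the vector
$$p_v=\frac1N\,\bigl|\{i:\text{the computation on }x_i\text{ visits }v\}\bigr|.$$

We also need the following consequence of Spira's formula balancing [23] and Barrington's theorem [6].

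**Fact 1.** Given a formula $G(a)$ of size at most $d$, one can compute in time $\mathrm{poly}(d)$ indices $j_1,\dots,j_\Delta$ and $5\times5$ permutation matrices $Q_{k,0},Q_{k,1}$, where $\Delta=\mathrm{poly}(d)$, such that $G(a)$ is the $(1,2)$ entry of $\prod_{k=1}^{\Delta}Q_{k,a[j_k]}$ for every $a$.

## 4 Optimality of Sampling for Prefix-Foremost Betweenness

Our main result is the following. All proofs are in the Appendix.

**Theorem 1.** *Assume Hypothesis 1, and fix $\alpha\in(0,1/2]$ and $\gamma>0$. No randomized algorithm computes an $n^{-\alpha}$-approximation of the prefix-foremost betweenness, with probability at least $2/3$, in time $O(n^{1+2\alpha-\gamma})$. This holds even on thin directed graphs, and even on thin undirected graphs.*

Thin graphs have $m=\Theta(n)$. On them, MANTRA runs in time $\tilde O(n^{1+2\alpha})$ [14] and the exact algorithm in time $\tilde O(n^2)$ [11]. Decreasing $\varepsilon$ cannot make the problem easier. Hence, under Hypothesis 1, the optimal exponent is $\min\{1+2\alpha,2\}$ for every $\alpha>0$.

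The difficulty is the following. A witness that moves a score by $\varepsilon$ must affect an $\varepsilon$ share of all node pairs. A direct reduction can therefore test only about $1/\varepsilon$ sources per call. To test $1/\varepsilon^2$ sources, we must give each a share of only $\varepsilon^2$, which is far below the permitted error. We recover their individual contributions by reading many scores together.

### 4.1 Simulating Branching Programs

An edge stops being tight when the source can reach its head earlier by another route. A source can thus switch off edges of its choice. We use this to let each source encode one input of a branching program.

**Lemma 1.** *Let $\Pi$ be a branching program with $S$ nodes, let $x_1,\dots,x_N\in\{0,1\}^L$, and let $R\ge S+NL$ be a multiple of $N$. In time $O(R)$ one can build a thin directed temporal graph $\mathcal G$ with $O(R)$ nodes. It contains the nodes of $\Pi$ and two further disjoint node sets $X,Y$ such that, for every node $v$ of $\Pi$,*
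$$\left|\frac{C_v(\mathcal G)-C_v(\mathcal G-X)-C_v(\mathcal G-Y)+C_v(\mathcal G-X-Y)}{R^2}-p_v\right|\le\frac1R .\tag{2}$$
*The same holds when the edges of $\mathcal G$ are taken as undirected.*

The four-term difference cancels all pairs with an endpoint inside the gadget. These pairs can contribute a constant to the normalized scores, so they cannot be treated as noise.

### 4.2 Reconstruction from an Approximate Profile

Fix a Formula-Pair instance. Apply Fact 1 to $F(\cdot,b)$ for each $b\in B$, padding with identity matrices to a common length $\Delta$. Call the resulting indices and matrices $j^b_k$ and $Q^b_{k,c}$. Choose a prime $q\in[\Delta+4,2\Delta+8]$. For coefficients $\xi_b\in\mathbb F_q$, define $P:\mathbb F_q^d\to\mathbb F_q$ by
$$P(y)=\sum_{b\in B}\xi_b\left[\prod_{k=1}^{\Delta}\Bigl((1-y[j^b_k])\,Q^b_{k,0}+y[j^b_k]\,Q^b_{k,1}\Bigr)\right]_{1,2}.\tag{3}$$
This polynomial has degree at most $\Delta$. For $a\in\{0,1\}^d$ it satisfies $P(a)=\sum_b\xi_bF(a,b)$.

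**Lemma 2.** *Let $N=2^\ell\le M$. In time $M\,\mathrm{poly}(d,\log M)$ one can build a branching program $\Pi$ on $L=d\lceil\log_2q\rceil+\ell$ bits with the following property. Take any points $y_i\in\mathbb F_q^d$, indexed by $i\in\{0,1\}^\ell$, and suppose that the profile of $\Pi$ on the inputs $(y_i,i)$ is known within*
$$\eta=\frac{1}{16\,q\sqrt N}$$
*in every coordinate. Then in time $\tilde O(qN)$ one can compute guesses for all the values $P(y_i)$, of which at most $N/(16q)$ are wrong.*

### 4.3 The Reduction

Lemma 2 alone is not enough. There may be only one $a\in A$ with $P(a)\ne0$, and its value could be among the wrong guesses. Algorithm 1 therefore evaluates $P$ only on uniformly random points, presented in random order.

> **Algorithm 1: Formula-Pair from approximate profiles**
>
> 1. Draw the $\xi_b$ independently and uniformly from $\mathbb F_q$, and build $\Pi$.
> 2. Split $A$ into blocks of $N$ vectors, padding the last block with repetitions.
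> 3. For each block $a_1,\dots,a_N$, perform $O(\log M)$ independent rounds:
>    - Draw $r_1,\dots,r_N$ independently and uniformly from $\mathbb F_q^d$.
>    - For $\theta=1,\dots,\Delta+1$, shuffle the points $a_i+\theta r_i$ uniformly. Estimate the profile of $\Pi$ on the shuffled list within $\eta$, and guess the values of $P$ by Lemma 2.
>    - For each $i$, interpolate the guesses for $P(a_i+\theta r_i)$ by a polynomial in $\theta$ of degree at most $\Delta$. Record its value at $0$.
> 4. Answer *yes* if and only if, for some $a_i$, the most frequently recorded value is nonzero.

**Theorem 2.** *Assume Hypothesis 1, and fix $\alpha\in(0,1/2]$, $\gamma\in(0,2\alpha]$ and $\kappa\ge1$. No randomized algorithm, given $\Pi$, $x_1,\dots,x_N$ and $R$ as in Lemma 1, runs in time $\tilde O(R^{1+2\alpha-\gamma})$ and with probability at least $2/3$ estimates all the $p_v$ within $\kappa R^{-\alpha}$.*

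Theorem 1 follows from Lemma 1 and Theorem 2. Since Theorem 2 does not mention temporal graphs, it applies to other estimation problems as well.

**Corollary 1.** *Assume Hypothesis 1, and fix $\alpha\in(0,1/2]$ and $\gamma>0$. Consider Boolean circuits with $m$ gates of fan-in at most two and uniformly random inputs. No bounded-error algorithm estimates within $m^{-\alpha}$, for every gate, the probability that it outputs $1$, in time $O(m^{1+2\alpha-\gamma})$. The same holds for the marginals of Bayesian networks with $m$ binary variables and at most two parents per variable.*

For both problems, plain simulation takes time $\tilde O(m^{1+2\alpha})$.

### 4.4 Fast Approximation with Few Simultaneous Edges

Call a directed edge *tied* if another edge has the same head and the same stamp. Let $\tau$ be the number of tied edges, an undirected edge being treated as two opposite directed edges. If all stamps are distinct, then $\tau=0$. In a directed graph $\tau\le2(|\mathcal E|-|T|)$. For example, the Mathoverflow network in [14, Table 1] has $390{,}414$ edges and $\tau\le924$.

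The pfm criterion is not symmetric under time reversal, so the paths into a fixed target are not obtained by reversing a forward traversal. One such path per source can nevertheless be found quickly.

**Lemma 3.** *Given $y\in V$, one can build in time $O(m\log m)$ a rooted tree $\mathcal T_y$ with at most $m$ vertices, each representing a temporal walk that ends at $y$. The root is the empty walk, and the parent of a walk is obtained by deleting its first edge. For every $s\ne y$ that reaches $y$, the algorithm marks a vertex $\pi(s,y)$ that is a pfm path from $s$ to $y$.*

**Lemma 4.** *Given a multiset $Z$ of $k\ge1$ nodes, the sums $\sum_{s\in V}\sum_{z\in Z}f_v(s,z)$ can be computed for all $v$ in total time $\tilde O((k+\tau)m)$.*

Lemma 4 lets us apply the debiasing estimator of Gopalan et al. [17, Section 2.1], which estimates the mean of a matrix from sampled rows and columns.

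**Theorem 3.** *An $\varepsilon$-approximation of the prefix-foremost betweenness can be computed, with probability at least $1-1/n$, in time $\tilde O(m(1/\varepsilon+\tau))$.*

Thus on sparse graphs with $\varepsilon=n^{-\alpha}$ and $\alpha\le1/2$, one edge per stamp allows exponent $1+\alpha$, whereas two edges per stamp conditionally force $1+2\alpha$.

## 5 Conclusions

Under SETH, the worst-case running time of MANTRA for prefix-foremost paths is optimal up to subpolynomial factors, down to the accuracy at which exact computation takes over. The hardness comes from simultaneous arrivals, and two edges per time stamp are enough to cause it.

The result has three limits. First, the reduction reads many scores, so it gives no $1/\varepsilon^2$ bound for estimating a single node. Second, our instances have long paths and nodes of large variance. It remains open whether the variance-adaptive bound of [14] is optimal when the variance or the average path length is small. Third, the simulation is specific to prefix-foremost paths and does not cover the shortest or shortest-foremost criteria.

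# Appendix

## A Missing Proofs for the Lower Bound

**Proof of Lemma 1.** We build a static DAG, count certain paths in it, and then assign time stamps so that exactly these paths are prefix-foremost.

*Step 1: the DAG.* The DAG $H$ contains the nodes of $\Pi$ and the following parts. Arcs are *regular* unless they are declared *urgent*.

- For each $j\in[L]$ and $c\in\{0,1\}$ there is a literal node $\lambda_{j,c}$.
- For each non-terminal $v$ and each $c\in\{0,1\}$ there is a *switch* $g_{v,c}$. It has arcs $v\to g_{v,c}\to v^c$ and an urgent arc $\lambda_{j(v),1-c}\to g_{v,c}$.
- There is a chain of $h=\lceil\log_2(SR)\rceil$ diamonds, so $2^h$ paths lead from its first node to its last. Its last node has an arc to the start node of $\Pi$.
- For each $i\in[N]$ there is an input node $I_i$. It has an arc to the first node of the chain, and arcs to $\lambda_{j,x_i[j]}$ for all $j$.
- There is a collector node $o$, with an arc from every terminal of $\Pi$.
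- The set $X$ has $R$ nodes, each with a single arc to an input node. Each $I_i$ receives $R/N$ of these arcs.
- The set $Y$ has $R$ nodes, each with a single arc from $o$.

The size of $H$ is $O(S+NL+h+R)=O(R)$.

*Step 2: live paths.* Fix $s\in X$, attached to $I_i$, and fix $z\in Y$. A switch is *blocked* if the tail of its urgent arc is reachable from $s$. A path from $s$ is *live* if it never enters a blocked switch by a regular arc.

The literal nodes reachable from $s$ are exactly the $\lambda_{j,x_i[j]}$. So $g_{v,c}$ is blocked exactly when $c\ne x_i[j(v)]$. A live path that has reached a node of $\Pi$ therefore has exactly one live continuation to $z$: it follows the transitions of $\Pi$ on $x_i$ to a terminal, and then passes through $o$.

It follows that there are two kinds of live $s$–$z$ paths. There are $2^h$ paths through the chain, and they visit exactly the nodes of $\Pi$ on the computation of $x_i$. There is also one path for each blocked switch, entering it by its urgent arc. At most $S$ paths are of the second kind. Hence, for each node $v$ of $\Pi$, the fraction of live $s$–$z$ paths through $v$ differs from the indicator that the computation on $x_i$ visits $v$ by at most $S/2^h\le1/R$.

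*Step 3: bounded degree.* For each node with at least two outgoing arcs, let these arcs leave instead from a binary out-tree, which hangs from the node by a single arc. Treat the incoming arcs of each node other than a switch symmetrically. The new arcs are regular, and the old arcs keep their kind.

In the resulting DAG $H'$, every node has in-degree at most two, out-degree at most two and total degree at most three. Paths between nodes of $H$ correspond bijectively in the two DAGs. The correspondence preserves liveness and the nodes of $H$ that are visited.

*Step 4: time stamps.* Let $\nu$ number the nodes of $H'$ as $1,2,\dots$ in topological order. Replace each arc $u\to w$ by a new node $c_{uw}$ and the two temporal edges
$$\bigl(u,\;c_{uw},\;3\nu(u)\bigr)\qquad\text{and}\qquad\bigl(c_{uw},\;w,\;t_{uw}\bigr),\qquad t_{uw}=\begin{cases}3\nu(w)-2&\text{if the arc is urgent,}\\3\nu(w)-1&\text{if it is regular.}\end{cases}$$
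This is $\mathcal G$. Edges with a common stamp either all leave or all enter the same node of $H'$. So $\mathcal G$ is thin.

Since $3\nu(u)<t_{uw}<3\nu(w)$, every directed path of $\mathcal G$ is a temporal path. Suppose that $u$ is reachable from $s$. Then the first of the two edges is $s$-tight. The second is $s$-tight unless $s$ can enter $w$ earlier. This happens exactly when the arc is regular and $w$ is a blocked switch. Thus the pfm paths from $s$ to $z$ are the subdivided live paths, and Step 2 gives
$$\Bigl|\frac1{R^2}\sum_{s\in X}\sum_{z\in Y}f_v(s,z)-p_v\Bigr|\le\frac1R.\tag{4}$$

*Step 5: undirected edges.* Now ignore the orientations. Take a temporal path that starts at a node of $H'$, and consider the first edge that it crosses backwards, if any. This step cannot go from $c_{uw}$ to $u$, because the only forward way into $c_{uw}$ is that same edge. So it goes from $w$ to $c_{uw}$ at time $t_{uw}$. The other edge at $c_{uw}$ has the earlier stamp $3\nu(u)$, and the path ends there.

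Consequently no new temporal path joins two nodes of $H'$. Moreover, no node that was already reachable gets an earlier arrival time, since a reachable $c_{uw}$ is reached at time $3\nu(u)<t_{uw}$. The pfm paths between nodes of $H'$ are therefore unchanged, and (4) still holds.

*Step 6: cancellation.* The nodes of $X\cup Y$ have degree one, so they are never internal to a path. Deleting them does not change $f_v(s,z)$ for any surviving pair. In the numerator of (2), a pair has total coefficient $1$ if it has one endpoint in $X$ and the other in $Y$. Every other pair has total coefficient $0$. No temporal path leads from $Y$ to $X$. The numerator thus equals $\sum_{s\in X}\sum_{z\in Y}f_v(s,z)$, and (2) follows from (4). ∎

**Proof of Lemma 2.** On input $(y,i)$, the program works in two stages.

The first stage evaluates (3). For each $b\in B$ in turn, it multiplies the first unit row vector by the $\Delta$ matrices, and adds $\xi_b$ times the second entry to a running sum. Its state consists of the running sum and a vector in $\mathbb F_q^5$, so each step has $q^6$ states. A step reads one coordinate of $y$ by a decision tree with fewer than $2q$ nodes. Bit strings that encode no field element are read as $0$. This stage has $O(M\Delta q^7)$ nodes, and it ends in one of $q$ nodes according to the value $c=P(y)$.

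The second stage has a separate branch for each $c\in\mathbb F_q$. The branch goes through all $u\in\{0,1\}^\ell$ in turn. For each $u$, it computes the bit $\beta=\langle u,i\rangle\bmod 2$ with $O(\ell+1)$ nodes, visits a node $w_{c,u,\beta}$, and moves on to the next $u$. This stage has $O(qN(\ell+1))$ nodes. Both stages can be built within the stated time.

Let $\psi_c(i)=1$ if $P(y_i)=c$, and $\psi_c(i)=0$ otherwise. Let $\chi_u(i)=(-1)^{\langle u,i\rangle}$. By construction,
$$p_{w_{c,u,0}}-p_{w_{c,u,1}}=\frac1N\sum_i\psi_c(i)\chi_u(i)=:\hat\psi_c(u),\qquad\text{and}\qquad\psi_c=\sum_u\hat\psi_c(u)\chi_u .$$
The approximate profile gives numbers $e_{c,u}$ with $|e_{c,u}-\hat\psi_c(u)|\le2\eta$. We compute $\tilde\psi_c=\sum_ue_{c,u}\chi_u$ for all $c$ by fast Walsh–Hadamard transforms. Our guess for $P(y_i)$ is a value $c$ that maximizes $\tilde\psi_c(i)$.

By Parseval's identity,
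$$\sum_i\bigl(\tilde\psi_c(i)-\psi_c(i)\bigr)^2=N\sum_u\bigl(e_{c,u}-\hat\psi_c(u)\bigr)^2\le4\eta^2N^2 .$$
So for each $c$, at most $16\eta^2N^2$ indices $i$ satisfy $|\tilde\psi_c(i)-\psi_c(i)|\ge1/2$. The guess at $i$ is correct unless this happens for some $c$. The number of wrong guesses is thus at most $16q\eta^2N^2=N/(16q)$. ∎

**Proof of Theorem 2.** Suppose that such an algorithm exists. We use it to implement Algorithm 1.

*Parameters.* Let $N$ be the largest power of two with $N\le M^{2\alpha}$. Then $N\le M$, because $\alpha\le1/2$. Let $\Pi$ be the program of Lemma 2, with $S$ nodes. Let $R$ be the least multiple of $N$ that satisfies
$$R\ge\max\bigl\{S+NL,\;(16\kappa q)^{1/\alpha}M\bigr\}.$$
Then $R\le M\,\mathrm{poly}(d,\log M)$ and $\kappa R^{-\alpha}\le1/(16qM^\alpha)\le\eta$.

We estimate each profile by the coordinatewise median of $O(\log q)$ independent runs. On every input, the result is then within $\eta$ except with probability $1/(16q)$. By Lemma 2, on every list of $N$ points, the expected fraction of wrong guesses is at most $1/(16q)+1/(16q)=1/(8q)$.

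*Correctness.* Fix the coefficients $\xi_b$, a block, a round and a value $\theta$. Since $1\le\theta\le\Delta+1<q$, the points $a_i+\theta r_i$ are independent and uniform in $\mathbb F_q^d$. The shuffled list therefore has the same distribution for every value of the shuffle. In other words, it is independent of the shuffle.

The set of positions with a wrong guess depends only on the shuffled list and on fresh random bits. So this set is also independent of the shuffle. For each fixed $i$, the position of $a_i+\theta r_i$ is uniform, and hence its guess is wrong with probability at most $1/(8q)$.

By a union bound, all $\Delta+1<q$ guesses for this $i$ are correct with probability at least $7/8$. The map $\theta\mapsto P(a_i+\theta r_i)$ is a polynomial of degree at most $\Delta$, so in that case the round records $P(a_i)$. A Chernoff bound over the $O(\log M)$ rounds, and a union bound over all blocks and indices, show that with probability at least $0.99$ the most frequent value is $P(a_i)$ for every $a_i$.

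If no pair satisfies $F$, then $P$ vanishes on $A$. If $F(a,b)=1$ for some pair, then $P(a)=\sum_{b'}\xi_{b'}F(a,b')$ is uniform in $\mathbb F_q$. It is then nonzero with probability $1-1/q\ge4/5$. In both cases the answer is correct with probability more than $2/3$.

*Running time.* There are $O(M^{1-2\alpha})$ blocks. Each needs $\mathrm{poly}(d,\log M)$ runs of cost $\tilde O(R^{1+2\alpha-\gamma})$. The remaining work takes time $M\,\mathrm{poly}(d,\log M)$ per block. Since $\gamma\le2\alpha$, the total is
$$M^{1-2\alpha}\cdot M^{1+2\alpha-\gamma}\,\mathrm{poly}(d,\log M)\le M^{2-\gamma/2}\,\mathrm{poly}(d).$$
This contradicts Hypothesis 1. ∎

**Proof of Theorem 1.** Suppose that such an algorithm exists, for thin directed or for thin undirected graphs. We may assume $\gamma\le2\alpha$. Given $\Pi$, $x_1,\dots,x_N$ and $R$, build the four graphs that appear in (2). They are thin, and each has at most $\kappa_0R$ nodes for an absolute constant $\kappa_0\ge1$.

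Run the algorithm a constant number of times on each graph and take medians, so that all four results are accurate with probability at least $2/3$. On a graph with $n'$ nodes, this determines every $C_v$ within $(n')^{2-\alpha}\le\kappa_0^2R^{2-\alpha}$. By (2), we obtain every $p_v$ within
$$4\kappa_0^2R^{-\alpha}+1/R\le5\kappa_0^2R^{-\alpha}.$$
The total time is $O(R^{1+2\alpha-\gamma})$, which contradicts Theorem 2 with $\kappa=5\kappa_0^2$. ∎

**Proof of Corollary 1.** We may assume $\gamma\le2\alpha$. The proof of Theorem 2 only uses instances with $N=2^\ell$. For such an instance, build a circuit whose input is a uniform $i\in\{0,1\}^\ell$. A decoder and a lookup table compute $x_i$ with $O(NL)$ gates.

The computation visits a node $w$ other than the start exactly when, for some $v$ and $c$ with $v^c=w$, it visits $v$ and $x_i[j(v)]=c$. So $O(S)$ further gates compute all the visit indicators, and the gate for $v$ outputs $1$ with probability $p_v$. Pad the circuit to $m$ gates, with $R\le m=O(R)$. An algorithm as in the statement would estimate the profile within $R^{-\alpha}$ in time $O(R^{1+2\alpha-\gamma})$, which the proof of Theorem 2 rules out.

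Finally, such a circuit is a Bayesian network with uniform roots and deterministic conditional distributions. ∎

## B Missing Proofs for the Algorithm

**Proof of Lemma 3.** Give the edges distinct positive integer ranks, consistent with the order of their stamps. Define the weight of a temporal walk as the sum of $2^{\mathrm{rank}(e)}$ over its edges. A nonempty temporal walk is determined by its edge set, so distinct walks to $y$ have distinct weights. Let $\pi(s,y)$ be the lightest temporal walk from $s$ to $y$.

This walk is a pfm path. Otherwise some prefix ends with an edge $e=(u,w,t)$ such that $\mathrm{ea}_s(w)<t$. Replace that prefix by a foremost path to $w$, which is empty if $w=s$. The result is a temporal walk. The new prefix uses only edges of smaller rank than $e$, so it weighs less than $2^{\mathrm{rank}(e)}$. This contradicts minimality.

To find these walks, process the stamps in decreasing order. After stamp $t$, a pointer $\mathrm{best}(u)$ indicates the lightest walk from $u$ to $y$ with all stamps at least $t$, if one exists. Initially only $\mathrm{best}(y)$ is defined, and it points to the root. Stamp $t$ is processed in two steps.

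1. For each edge $e=(u,w,t)$ with $\mathrm{best}(w)$ defined, in decreasing order of rank, create the child of $\mathrm{best}(w)$ obtained by prepending $e$.
2. For each new walk, with first node $u$, make it $\mathrm{best}(u)$ if that pointer is undefined or indicates a heavier walk.

The invariant is preserved, because the lightest walk that begins with $e$ continues with the lightest walk from $w$ whose stamps exceed $t$. At the end, $\mathrm{best}(s)=\pi(s,y)$. Each edge creates at most one vertex.

It remains to compare weights without writing them down. When a child is created for $e$, all stored walks use only edges of larger rank. Their weights are therefore multiples of $2^{\mathrm{rank}(e)+1}$. The child weighs exactly $2^{\mathrm{rank}(e)}$ more than its parent, so it is the immediate successor of its parent in the order by weight. We keep the stored walks in this order in a balanced binary tree with subtree sizes. Inserting after a given element and comparing two positions each take time $O(\log m)$. ∎

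**Proof of Lemma 4.** Let $K$ consist of the nodes of $Z$ and the endpoints of all tied edges, so $|K|\le k+2\tau$. Build $\mathcal T_y$ for every $y\in K$.

For $s\ne y$ that reaches $y$, let $a(s,y)$ be the last node before $y$ on $\pi(s,y)$ that lies in $K\cup\{s\}$. Let $\mathrm{seg}(s,y)$ be the part of $\pi(s,y)$ from $a(s,y)$ to $y$. One top-down pass over $\mathcal T_y$ finds, for all $s$, the node $a(s,y)$ and the last edge of $\pi(s,y)$. The stamp of that edge is $\mathrm{ea}_s(y)$.

*Contracting the tight edges.* Fix $s$. We build a DAG $H_s$ on $s$ and the nodes of $K$ reachable from $s$. For each such node $y\ne s$ there are two cases.

- The last edge of $\pi(s,y)$ is tied. Then all $s$-tight edges into $y$ are tied, since they share its head and stamp. Their tails lie in $K$, so we can recognize them from the known values of $\mathrm{ea}_s$. We add them to $H_s$. In this case $\mathrm{seg}(s,y)$ has no internal node.
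- The last edge is not tied. Then it is the only $s$-tight edge into $y$. The internal nodes of $\mathrm{seg}(s,y)$ lie outside $K$, so each of them also has exactly one incoming $s$-tight edge. Hence every pfm path from $s$ to $y$ ends with $\mathrm{seg}(s,y)$. We add one arc $a(s,y)\to y$ to represent this segment.

By induction on $\mathrm{ea}_s(y)$, the paths from $s$ to $y$ in $H_s$ correspond bijectively to the pfm paths from $s$ to $y$. The DAG has $O(k+\tau)$ arcs. Apply (1) to it, with $\omega(z)$ the multiplicity of $z$ in $Z$, and call the result $\varphi_s$.

*Nodes in $K$.* If $v\in K\setminus\{s\}$ is reachable from $s$, then $\sum_{z\in Z}f_v(s,z)=\varphi_s(v)-\omega(v)$. For the other nodes of $K$ the sum is $0$.

*Nodes outside $K$.* A node $v\notin K$ is internal to a pfm path from $s$ to $Z$ exactly when it is internal to one of the segments of that path, and this segment is unique. Therefore
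$$\sum_{s\in V}\sum_{z\in Z}f_v(s,z)=\sum_{y\in K}\ \sum_{s:\ v\text{ internal to }\mathrm{seg}(s,y)}\varphi_s(y).$$
Call a non-root vertex of $\mathcal T_y$ *clean* if its walk meets $K$ only at its final node. Then $v$ is internal to $\mathrm{seg}(s,y)$ exactly when $\pi(s,y)$ has a clean proper ancestor that starts at $v$. There is at most one such ancestor, because $\pi(s,y)$ is a path.

For each $y$, we place the value $\varphi_s(y)$ on the vertex $\pi(s,y)$, for every $s\ne y$ that reaches $y$. For each clean vertex, we then credit the total value on its proper descendants to the first node of its walk. This takes time $O(m)$ per tree.

The overall time is $\tilde O(|K|m+n(k+\tau))=\tilde O((k+\tau)m)$. ∎

**Proof of Theorem 3.** The estimator and its variance bound are those of [17]; we include the short argument for completeness. Let $k=\lceil4/\varepsilon\rceil$, and draw $s_1,\dots,s_k,z_1,\dots,z_k$ independently and uniformly from $V$. Estimate $\mu_v=C_v/n^2$ by
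$$\tilde\mu_v=\frac1{kn}\sum_{i}\sum_{z\in V}f_v(s_i,z)+\frac1{kn}\sum_{j}\sum_{s\in V}f_v(s,z_j)-\frac1{k^2}\sum_{i,j}f_v(s_i,z_j).$$
The first and third sums are obtained for all $v$ by applying (1) to the $s_i$-tight edges, in total time $\tilde O(km)$. The second is given by Lemma 4.

Define
$$g(s,z)=f_v(s,z)-\frac1n\sum_{z'}f_v(s,z')-\frac1n\sum_{s'}f_v(s',z)+\mu_v .$$
Then $\mu_v-\tilde\mu_v=k^{-2}\sum_{i,j}g(s_i,z_j)$. Every row and every column of $g$ has mean zero, so the $k^2$ terms have mean zero and are pairwise uncorrelated. Moreover, $g$ is an orthogonal projection of $f_v$, so $\mathbf E[g^2]\le\mathbf E[f_v^2]\le1$. Hence $\mathbf E[(\tilde\mu_v-\mu_v)^2]\le1/k^2$.

By Chebyshev's inequality, $|\tilde\mu_v-\mu_v|\le\varepsilon/2$ with probability at least $3/4$. In that case $\frac n{n-1}\tilde\mu_v$ is within $\varepsilon$ of $b_v$. The coordinatewise median of $O(\log n)$ independent repetitions is an $\varepsilon$-approximation with probability at least $1-1/n$. ∎
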